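\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\I}{\mathcal{I}}
\begin{document}

\title{Heralded excitation of a two-level atom from a single lossy channel: a sharp asymptotic law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-level atom, initially in its ground state, is driven by a resonant pulse, and a fraction $1-\eta$ of the outgoing light is lost at a beam splitter. Single-photon simulations by Dong, Zhang and Amini indicate that the conditional excitation probability then stays away from one. We determine how often it can come within $\delta$ of one under the best causal measurement of the remaining channel. Quantum memory is allowed, but feedback on the atom is not. Fix $0<\eta<1$, a continuously differentiable $n$-photon or coherent pulse, and a deadline inside the pulse. As $\delta\to0$, the optimal probability is
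\[
\frac{9\pi^2}{4}\,\frac{\eta}{(1-\eta)^2}\,\I\,\delta^2+o(\delta^2),
\]
where $\I$ is the mean number of photons that arrive before the deadline while the atom is excited. This number vanishes for one photon and is positive for two or more. For a coherent pulse of constant amplitude, we also show that the best adaptive memoryless combination of homodyne detectors and photon counters achieves exactly the order $\delta^5$, and that homodyne detectors alone achieve less than any power of $\delta$.
\end{abstract}

Keywords: quantum filtering; multi-photon state; photon loss; quantum stopping time; spectral filtering

\section{Introduction}

A quantum filter gives the state of an open system conditioned on measurements of its output field \cite{BHJ}. Filters are available for single-photon inputs \cite{GJNC,DSC} and for multi-photon inputs \cite{SZX,BC}. Their standard test case is the excitation of a two-level atom. A Gaussian photon gives an unconditional excitation probability of at most about $0.8$ \cite{WMSS}, while individual trajectories can rise much higher \cite{GJNC}.

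How often trajectories rise has been studied for particular detectors. For an undriven emitter and lossless detection, hitting probabilities under homodyne and heterodyne measurement were computed in \cite{BoM}. Blocher and M{\o}lmer \cite{BlM} heralded the excited state with a weak adaptive local oscillator. For imperfect detection, they proposed to study the probability of exceeding a given population. Threshold crossings and inefficient homodyne detection were simulated for a Landau--Zener sweep in \cite{HM}, and the undriven diffusive equations with loss were solved in \cite{SR}. Trajectories for spectrally filtered fluorescence go back to \cite{JCW,WT}. Removing the coherent part of weak fluorescence is known to leave photon pairs \cite{GMC,Mas}. We are not aware of a previous determination of the optimal threshold probability over all measurements of a lossy channel.

Dong, Zhang and Amini \cite{DZA} sent the output of a single-photon-driven atom through a beam splitter and compared measuring one channel with measuring both. About a third of their trajectories exceeded the level $0.9$ with two homodyne detectors, and none did with one. This leaves open how much of the failure is due to the lost channel, how much to the detector, and how much to the input state. Multi-photon inputs are named there as a further direction.

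We answer this question for thresholds close to one. Let $S^*(\delta)$ be the largest probability with which an observer of one channel, of transmissivity $\eta\in(0,1)$, can announce by time $T$ that the atom is excited, while being wrong in at most a fraction $\delta$ of the announcements. For a fixed Fock or coherent pulse satisfying Assumption \ref{ass}, we prove
\begin{equation}\label{law}
\lim_{\delta\to0}\frac{S^*(\delta)}{\delta^2}=\frac{9\pi^2}{4}\,\frac{\eta}{(1-\eta)^2}\,\I .
\end{equation}
For $n$ photons in the wave packet $\xi$,
\[
\I=n\int_0^T|\xi(t)|^2P_e^{(n-1)}(t)\,dt,
\]
where $P_e^{(n-1)}$ is the unconditional excitation probability for $n-1$ photons. With one photon there is a ceiling below one that no detector can pass. With two photons there is no ceiling at any positive efficiency. The choice of detector also matters. For a constant coherent drive, the detector types of \cite{DZA} achieve only the order $\delta^5$ on one channel, even with adaptive settings and local oscillators, whereas a spectral filter achieves the order $\delta^2$.

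Section \ref{pre} describes the model and the measurements. Subsections \ref{max} and \ref{upper} prove the upper bound in \eqref{law}, and subsection \ref{lower} constructs receivers that attain it. Memoryless detectors are treated in subsection \ref{markov}. Section \ref{con} concludes, and the Appendix solves the extremal problem that fixes the constant.

\emph{Notation}. The atomic levels are $|g\rangle,|e\rangle$, and $\sigma_-=|g\rangle\langle e|=\sigma_+^\dag$. We put $\lambda=1-\eta$ and $\hat f(\omega)=\int e^{-i\omega x}f(x)dx$. Constants $C$ and those implicit in $O(\cdot)$ may depend on the pulse, $\eta$, $T$ and fixed auxiliary parameters. They never depend on $\delta$ or on the measurement.

\section{Preliminary}\label{pre}

\subsection{The open quantum system}

As in the simulations of \cite{DZA}, the atom has trivial scattering operator and zero Hamiltonian. We choose the time unit so that its coupling operator is $\sigma_-$. Let $\sigma(t)$ be the Heisenberg evolution of $\sigma_-$, and put $P(t)=\sigma^\dag(t)\sigma(t)$ and $Q(t)=1-P(t)$. With input field $b$ and $dB=b\,dt$, quantum It\^o calculus \cite{HP,BHJ} gives
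\begin{equation}\label{qsde}
d\sigma=-\tfrac12\sigma\,dt+(2P-1)dB,\qquad dP=-P\,dt-\sigma^\dag dB-\sigma\,dB^\dag,\qquad b_{\rm out}=b+\sigma .
\end{equation}
The beam splitter mixes the output with a vacuum field $b_{\rm vac}$:
\[
b_1=\sqrt\eta\,b_{\rm out}+\sqrt\lambda\,b_{\rm vac},\qquad b_2=\sqrt\lambda\,b_{\rm out}-\sqrt\eta\,b_{\rm vac}.
\]
Thus $b_{\rm out}=\sqrt\eta\,b_1+\sqrt\lambda\,b_2$. Channel 1 is measured and channel 2 is lost. The two channels are mutually commuting canonical fields. By the non-demolition property, their parts up to time $t$ commute with the atomic operators at time $t$.

\subsection{Continuous-mode input states}

\begin{Assumption}\label{ass}
We have $0<\eta<1$ and $0<T<\infty$. The unit vector $\xi\in L^2(0,\infty)$ is continuously differentiable on $[0,T]$, and $0<\int_0^T|\xi|^2<1$. The atom starts in $|g\rangle$. The input is either the Fock state $|n_\xi\rangle$ with $n\ge1$, or the coherent state of amplitude $\alpha\xi(t)$ with $\alpha\ne0$.
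\end{Assumption}

This assumption is in force throughout. Let $\psi$ be the joint initial vector. We use an operator $a$ that plays the role of the signal-generating ancilla of \cite{GJNC}. In the coherent case $a=\alpha$. In the Fock case,
\[
a=\Big(\int_T^\infty|\xi|^2\Big)^{-1}\int_T^\infty\xi^*(t)b(t)\,dt
\]
on the states with at most $n$ input photons after $T$, and $a=0$ on their orthogonal complement. In both cases $a$ is bounded, commutes with all atomic and output operators on $[0,T]$, and satisfies $b(t)a^m\psi=\xi(t)a^{m+1}\psi$. Define
\begin{equation}\label{defI}
\chi=a\psi,\qquad p(t)=\|P(t)\chi\|^2,\qquad \I=\int_0^T|\xi|^2p\,dt=\int_0^T\langle b^\dag(t)P(t)b(t)\rangle\,dt,
\end{equation}
where $\langle\cdot\rangle$ is the expectation in $\psi$. The function $p$ is continuous, and $p=nP_e^{(n-1)}$ in the Fock case.

Let $\varphi=a^m\sigma(u_r)\cdots\sigma(u_1)\psi$, and let $u$ exceed all the $u_i$. The input $b(u)$ commutes with earlier atomic operators, so
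\begin{gather}
b_1(u)\varphi=\sqrt\eta\,(\xi(u)a+\sigma(u))\varphi,\qquad b_2(u)\varphi=\sqrt\lambda\,(\xi(u)a+\sigma(u))\varphi,\label{io}\\
\frac{d}{du}\sigma(u)\varphi=-\tfrac12\sigma(u)\varphi+\xi(u)(2P(u)-1)a\varphi .\label{lang}
\end{gather}
If $\sigma(u)\chi$ vanishes on an interval where $\xi\neq0$, then \eqref{lang} forces $a\chi=0$. Hence $\I>0$ for $n\ge2$ and for coherent pulses. For $n=1$, $\chi$ is the joint ground state and $\I=0$.

Let $W$ be an interval of length $\ell\le1$, and let $N_W$ count the photons of both output channels in $W$. Applying \eqref{io} in chronological order turns $m$ output annihilators into $m$ bounded factors. Therefore
\begin{equation}\label{mom}
\Big\langle\varphi,\binom{N_W}{m}\varphi\Big\rangle\le C\,\frac{(C\ell)^m}{m!}\qquad\text{for }\varphi=\psi,\ \chi,\ \sigma(v)\chi .
\end{equation}

We also need the following identity, for $u\le t$:
\begin{equation}\label{balance}
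Q(t)P(u)\chi=Q(t)\int_u^t\Big[b_{\rm out}^\dag(v)\sigma(v)\chi+\xi(v)\sigma^\dag(v)a\chi\Big]dv .
\end{equation}
The creation integral is the adjoint of pointwise annihilation. To check \eqref{balance}, pair $(P(u)-P(t))\chi$ with an exponential vector $\chi'$. By \eqref{qsde} the result is
\[
\int_u^t\Big[\langle(b+\sigma)(v)\chi',\sigma(v)\chi\rangle+\langle\chi',\sigma^\dag(v)b(v)\chi\rangle\Big]dv .
\]
This identifies $(P(u)-P(t))\chi$ with the integral in \eqref{balance}, and $Q(t)P(t)=0$.

\subsection{Measurements and stopping times}

The next definition is a positive-operator version of the Fock space stopping times of \cite{PS}.

\begin{definition}
A herald consists of finitely many times $t_j\in[0,T]$ and operators $M_j\ge0$ with $\sum_jM_j\le1$, where $M_j$ acts only on channel 1 up to time $t_j$. Its success probability is $S=\sum_j\langle M_j\rangle$. It is a $\delta$-herald if
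\[
\sum_j\langle M_jQ(t_j)\rangle\le\delta S .
\]
The supremum of $S$ over all $\delta$-heralds is denoted by $S^*(\delta)$.
\end{definition}

The operator $M_j$ describes the event that the announcement is made at time $t_j$. The definition covers every causal device that acts on channel 1 and does not act back on the atom or its input. The device may use its own ancillas, adaptive settings and unlimited quantum memory. Continuous stopping times are included by rounding up to a fine grid, which changes the error probability by an arbitrarily small amount.

\subsection{An extremal pair of functions}

The function $k$ below determines the filter in our receiver. The function $R$ certifies its optimality. Both are constructed in the Appendix.

\begin{lemma}\label{filter}
For every $\varepsilon>0$ there are $K<\infty$ and real functions $k,R$ with the following properties.
\begin{enumerate}
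\item[(i)] $k\in C_c^\infty(0,K)$, $\int k=1$ and $\sup_\omega|\omega\hat k(\omega)|\le1+\varepsilon$. The function $g(x)=\int_x^\infty k$, $x\ge0$, satisfies $\|g\|_2^2\le\frac4{3\pi}+\varepsilon$.
\item[(ii)] $R$ has two square-integrable derivatives on $(0,\infty)$ and vanishes on $[K,\infty)$. Moreover, $R'(0)=-1$, $\|R''\|_2^2\le\frac\pi3+\varepsilon$, and
\[
R(x)=\int_{\mathbb R} e^{i\omega x}\mu(\omega)\,d\omega\quad(x\ge0)\qquad\text{with}\quad\|\mu\|_1\le\tfrac13 .
\]
\end{enumerate}
\end{lemma}

\section{Heralded Excitation from a Single Channel}

\subsection{A maximal inequality}\label{max}

Fix a herald and a subset of its indices. For vectors $x_j$ indexed by this subset, define the seminorm
\[
\sn{x_j}=\Big(\sum_j\|M_j^{1/2}x_j\|^2\Big)^{1/2}.
\]
If each $C_j$ is a contraction commuting with $M_j$, and $x$ does not depend on $j$, then
\begin{equation}\label{rules}
\sn{C_jx_j}\le\sn{x_j},\qquad \sn{C_jx}\le\|x\| .
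\end{equation}
Scalars of modulus at most one are allowed as $C_j$. In particular, ordinary integrals with $j$-dependent limits can be estimated by Minkowski's inequality. Creation integrals need a separate argument.

\begin{lemma}\label{maxlem}
Let the times in the subset lie in $W=(s,s+\ell]$, where $\ell\le1$ and $s+\ell\le T$. Let $c$ be one of $b_1,b_2,b_{\rm out}$, and let $|f|\le1$. Then $X(t)=\int_s^tf(v)c^\dag(v)\sigma(v)\chi\,dv$ satisfies
\[
\sn{X(t_j)}\le\Big(\int_W|f|^2p\Big)^{1/2}+C\ell .
\]
The same bound holds for $\|X(t)\|$, $t\in W$.
\end{lemma}

\noindent\emph{Proof.} Let $\varphi_m(v)$ be the component of $f(v)\sigma(v)\chi$ with $N_W=m$. Represent the sector $N_W=m+1$ by wave functions of ordered times $v_1<\dots<v_{m+1}$ with channel labels. In this sector,
\[
X(t)=\sum_{i=1}^{m+1}1_{\{v_i\le t\}}\,w_{m,i}.
\]
Here $w_{m,i}$ has its $i$th photon in the channel $c$, and its other photons in the state $\varphi_m(v_i)$. These vectors do not depend on $t$, and $\sum_i\|w_{m,i}\|^2=\int_W\|\varphi_m\|^2$.

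In the same sector, $v_i\le t_j$ holds exactly when $(t_j,s+\ell]$ contains at most $m+1-i$ photons. The projection onto the latter event commutes with $M_j$. By \eqref{rules} and the Cauchy--Schwarz inequality,
\[
\sn{X(t_j)}\le\sum_{m,i}\|w_{m,i}\|\le\sum_{m\ge0}\Big((m+1)\int_W\|\varphi_m\|^2\Big)^{1/2}.
\]
The term $m=0$ is at most $(\int_W|f|^2p)^{1/2}$. The others sum to $O(\ell)$ by \eqref{mom}. For the last statement, take a single time and $M=1$. \hfill$\square$

\subsection{Upper bound for arbitrary measurements}\label{upper}

The argument follows the amplitude that the atom emitted a lost photon at time $u$, shortly before the announcement. As $u$ approaches the announcement time, this amplitude becomes proportional to that of a correct announcement. A good herald must therefore make it rise steeply, and Lemma \ref{maxlem} limits how steep the rise can be.

Fix $\varepsilon$, take $K,R$ from Lemma \ref{filter}, and fix $L\ge1$. Consider a $\delta$-herald with success probability $S$, and put
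\begin{equation}\label{tau}
\tau=\frac{9\|R''\|_2^2}{4\lambda}\,\delta .
\end{equation}
Cover $[0,T]$, going backwards from $T$, by consecutive half-open blocks of length $L\tau$. Extend each block to the left by $K\tau$, and call the result its window $W=(s,s+(K+L)\tau]$. Negative times are accommodated by starting the evolution earlier, with $\xi=0$ there.

Let $J_j=(t_j-K\tau,t_j]$. Let $N_j$ be the number of photons of channel 2 in $J_j$, and let $\Pi_j$ project onto $N_j=0$. Define
\[
G_j=M_j^{1/2}Q(t_j)\psi,\qquad F_j(u)=\Pi_jM_j^{1/2}Q(t_j)\sigma(u)\psi\quad(u\in J_j).
\]
By hypothesis, $\sum_j\|G_j\|^2\le\delta S$.

\medskip\noindent\emph{Step 1: the endpoint values account for almost all successes.}
We have $Q\sigma=\sigma$ and $1-\Pi_j\le N_j$. By \eqref{io},
\begin{equation}\label{step1}
\langle M_jP(t_j)\rangle-\|F_j(t_j)\|^2\le\lambda\int_{J_j}\big\|M_j^{1/2}\sigma(t_j)(\xi(v)a+\sigma(v))\psi\big\|^2dv .
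\end{equation}
Since $\sigma(v)^2=0$, equation \eqref{lang} gives
\begin{equation}\label{twice}
\sigma(t_j)\sigma(v)\psi=\int_v^{t_j}e^{-(t_j-u)/2}\xi(u)(2P(u)-1)\sigma(v)\chi\,du .
\end{equation}
The vector in \eqref{step1} thus has three parts, whose contributions we sum over $j$.

The part containing $\xi(v)a$ contributes $O(\tau)S$.

The part coming from $-1$ in \eqref{twice} contributes $O(\tau^2)\sum_j\int_{J_j}\|M_j^{1/2}\sigma(v)\psi\|^2dv$. By \eqref{io}, each integral is at most $C\langle M_j(N_j+1)\rangle$. Let $N$ count the photons of channel 2 in the window. It commutes with all the $M_j$, and $N_j\le1+N(N-1)$. By \eqref{mom}, $\langle N(N-1)\rangle=O(\tau^2)$. There are $O(1/\tau)$ blocks, so this part contributes $O(\tau^2)(S+\tau)$.

For the part coming from $2P(u)$, formula \eqref{twice} with $\chi$ in place of $\psi$ shows that $\|P(u)\sigma(v)\chi\|=\|\sigma(u)\sigma(v)\chi\|=O(\tau)$. For a fixed block and fixed $v$, this part has seminorm $O(\tau^2)$ by \eqref{rules}. Its total contribution is therefore $O(\tau^4)$.

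Together these estimates give
\begin{equation}\label{A}
\sum_j\|F_j(t_j)\|^2\ge(1-O(\tau))S-O(\tau^3).
\end{equation}

\medskip\noindent\emph{Step 2: the errors control the earlier values.}
By \eqref{io},
\[
F_j(u)=\lambda^{-1/2}\Pi_jb_2(u)G_j-\xi(u)a\Pi_jG_j .
\]
The integral $\int_{J_j}\|\Pi_jb_2(u)G_j\|^2du$ is the squared norm of the component of $G_j$ with $N_j=1$. Hence
\begin{equation}\label{L2}
\|F_j\|_{L^2(J_j)}\le\big(\lambda^{-1/2}+O(\sqrt\tau)\big)\|G_j\| .
\end{equation}
Integration by parts, with $R'(0)=-1$ and $R'(K)=0$, gives
\[
F_j(t_j)=\int_{J_j}\Big[\frac1\tau R''\Big(\frac{t_j-u}\tau\Big)F_j(u)-R'\Big(\frac{t_j-u}\tau\Big)F_j'(u)\Big]du .
\]
By \eqref{lang},
\[
F_j'(u)=-\tfrac12F_j(u)-\xi(u)a\Pi_jG_j+2\xi(u)M_j^{1/2}\Pi_jQ(t_j)P(u)\chi .
\]
The first two terms of $F_j'$ contribute $O(\sqrt\tau)\|G_j\|$ to $F_j(t_j)$. Using \eqref{L2}, we obtain
\begin{equation}\label{B}
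\|F_j(t_j)\|\le(1+O(\sqrt\tau))\frac{\|R''\|_2}{\sqrt{\lambda\tau}}\|G_j\|+2\|M_j^{1/2}Y_j\|,
\end{equation}
where
\[
Y_j=-\Pi_jQ(t_j)\int_{J_j}R'\Big(\frac{t_j-u}\tau\Big)\xi(u)P(u)\chi\,du .
\]

\medskip\noindent\emph{Step 3: the size of $Y_j$.}
We use the seminorm of one block. For fixed $u\in W$, the family $Q(t_j)P(u)\chi$ with $t_j\ge u$ has seminorm $O(\sqrt\tau)$, by \eqref{balance} and Lemma \ref{maxlem}. Thus $\sn{Y_j}=O(\tau^{3/2})$. This is enough for the boundedly many blocks with $s<0$.

In every other block, replacing $\xi(u)$ by $\xi(s)$ costs $O(\tau^{5/2})$. Insert \eqref{balance} and integrate over $u$ first. The term containing $\sigma^\dag a\chi$ has seminorm $O(\tau^2)$. The projection $\Pi_j$ annihilates the part of $b_{\rm out}^\dag$ that creates a photon in channel 2. Up to $O(\tau^2)$ in seminorm, we are left with
\[
Y_j=\sqrt\eta\,\tau\,\xi(s)\,\Pi_jQ(t_j)\int_s^{t_j}R\Big(\frac{t_j-v}\tau\Big)b_1^\dag(v)\sigma(v)\chi\,dv .
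\]
Write $R((t_j-v)/\tau)=\int e^{i\omega t_j/\tau}e^{-i\omega v/\tau}\mu(\omega)d\omega$. For each $\omega$, remove the contraction $e^{i\omega t_j/\tau}\Pi_jQ(t_j)$ by \eqref{rules}, and apply Lemma \ref{maxlem} with $f(v)=e^{-i\omega v/\tau}$. Since $\|\mu\|_1\le\frac13$,
\[
\sn{Y_j}\le\frac{\sqrt\eta\,\tau}3\,|\xi(s)|\Big(\int_Wp\Big)^{1/2}+O(\tau^2).
\]
The sum of $|\xi(s)|^2\int_Wp$ over the blocks tends to $(1+K/L)\I$. Consequently,
\begin{equation}\label{C}
\Big(\sum_{\text{all }j}\|M_j^{1/2}Y_j\|^2\Big)^{1/2}\le\frac\tau3\sqrt{\eta(1+K/L)\I}+o(\tau).
\end{equation}

Now combine \eqref{A}, \eqref{B} and \eqref{C}. The choice \eqref{tau} makes $\|R''\|_2\sqrt{\delta/(\lambda\tau)}=2/3$. Uniformly over all $\delta$-heralds,
\[
(1-o(1))\sqrt S\le\tfrac23\sqrt S+\tfrac23\tau\sqrt{\eta(1+K/L)\I}+o(\tau).
\]
Hence $S\le4\eta(1+K/L)\I\tau^2+o(\tau^2)$, where $\tau\le\frac94(\frac\pi3+\varepsilon)\delta/\lambda$. Letting $\delta\to0$, then $L\to\infty$, and then $\varepsilon\to0$ proves the following theorem.

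\begin{theorem}\label{thup}
Under Assumption \ref{ass},
\[
\limsup_{\delta\to0}\frac{S^*(\delta)}{\delta^2}\le\frac{9\pi^2}4\,\frac{\eta}{(1-\eta)^2}\,\I .
\]
\end{theorem}

\subsection{Spectral filtering plus photon counting}\label{lower}

Equation \eqref{lang} shows that the time derivative of the output field contains the projection $P$. A click behind a suitable differentiating filter therefore projects the atom onto its excited state. We now make this precise.

Assume $\I>0$. Fix $\varepsilon\in(0,\I)$, take $K,k,g$ from Lemma \ref{filter}, and in this subsection put
\[
\tau=\frac{\delta}{(1+\varepsilon)(\lambda+\varepsilon)\|g\|_2^2}.
\]
Choose a compact set $A\subset(0,T]$ on which $|\xi|^2p>0$, with $\int_A|\xi|^2p\ge\I-\varepsilon$. Announcements will be made only at times in $A$, and all estimates below are uniform on $A$.

\medskip\noindent\emph{Step 1: a local oscillator.}
A Fock state has no classical phase, so we store the leading edge of the received pulse as a reference. Let $t_*=\inf\operatorname{supp}\xi$, so that $t_*<\min A$. Let $t'$ be the first time at which $\int_0^{t'}|\xi|^2=q:=\tau^{3/2}$. Then $t'\to t_*$ as $\tau\to0$. Put
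\begin{equation}\label{zeta}
\zeta(u)=\xi(u)-\int_0^ue^{-(u-v)/2}\xi(v)\,dv .
\end{equation}
By \eqref{io} and \eqref{lang},
\begin{equation}\label{linear}
b_1(u)\psi=\sqrt\eta\Big[\zeta(u)\chi+2\int_0^ue^{-(u-v)/2}\xi(v)P(v)\chi\,dv\Big].
\end{equation}
For $v\le t'$, equation \eqref{lang} gives $\|P(v)\chi\|=\|\sigma(v)\chi\|=O(\sqrt q)$. So the integral in \eqref{linear} is $O(q)$ for $u\le t'$. Also $\|\zeta-\xi\|_{L^2(0,t')}\le(t'-t_*)\sqrt q$, whence $\int_0^{t'}|\zeta|^2\sim q$. Define
\[
f_0=\frac{\zeta\,1_{[0,t']}}{\sqrt\eta\int_0^{t'}|\zeta|^2},\qquad d=\int f_0^*(u)b_1(u)\,du .
\]
Then
\begin{equation}\label{LO}
d\psi=\chi+O(\tau^{3/4}),\qquad\|f_0\|_2=O(\tau^{-3/4}).
\end{equation}

\medskip\noindent\emph{Step 2: the filter.}
Let $k_\tau(x)=k(x/\tau)$ and $h=k_\tau'+k_\tau/2$. For $t\in A$, set
\[
\beta(t)=\sqrt\eta\int k_\tau(x)\big(\xi'-\tfrac12\xi\big)(t-x)\,dx,\qquad
c_t=\frac1{1+2\varepsilon}\Big[\int h(x)b_1(t-x)\,dx-\beta(t)\,d\Big].
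\]
Note that $\beta=O(\tau)$. For small $\tau$, the operator $c_t$ involves only the past of channel 1. Integration by parts and \eqref{io}, \eqref{lang}, \eqref{LO} give
\begin{equation}\label{click}
c_t\psi=\frac{2\sqrt\eta}{1+2\varepsilon}\int k_\tau(x)\xi(t-x)P(t-x)\chi\,dx+O(\tau^{7/4}).
\end{equation}

Write $c_t=\int\phi_t^*(u)b_1(u)du$, and consider the map $f\mapsto(\langle\phi_t,f\rangle)_{t\in A}$ from $L^2(0,T)$ to $L^2(A)$. The transfer function $\hat h(\omega)=(i\omega+\frac12)\tau\hat k(\omega\tau)$ is bounded by $1+\varepsilon+O(\tau)$ and tends to zero pointwise. The local oscillator adds an operator of norm $O(\tau^{1/4})$. Thus the map is a contraction for small $\tau$, and it tends strongly to zero. Being a contraction, it describes one output of a passive linear network.

We count the photons in this output. The event that there is no click before $t$ has the operator
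\[
E_t=\Gamma\Big(1-\int_{A\cap[0,t]}|\phi_u\rangle\langle\phi_u|\,du\Big),
\]
where $\Gamma$ denotes second quantization. Differentiating on exponential vectors gives
\begin{equation}\label{povm}
\int_Ac_t^\dag E_tc_t\,dt=1-E_T\le1 .
\end{equation}
Moreover $E_T\le E_t\le1$, and $E_T\to1$ strongly.

\medskip\noindent\emph{Step 3: a final test.}
After the first click, we test whether channel 1 has received another photon very recently. Let $\Pi$ project onto the vacuum of channel 1 in $(t-K\tau,t]$, and let $\Pi^\perp=1-\Pi$. Define
\[
Z_t=E_t^{1/2}\big(1+\varepsilon^{-1}E_t^{1/2}\Pi^\perp E_t^{1/2}\big)^{-1}E_t^{1/2}.
\]
Then
\begin{equation}\label{veto}
E_t-\varepsilon^{-1}E_t\Pi^\perp E_t\le Z_t\le E_t,\qquad Z_t\le\Pi+\varepsilon .
\end{equation}
The first pair of inequalities follows from $1-X\le(1+X)^{-1}\le1$ for $X\ge0$. For the last one, if $E_t$ is invertible then
\[
Z_t=(E_t^{-1}+\varepsilon^{-1}\Pi^\perp)^{-1}\le(1+\varepsilon^{-1}\Pi^\perp)^{-1},
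\]
and the general case follows by continuity. By \eqref{povm} and \eqref{veto}, the operators $M(dt)=1_A(t)\,c_t^\dag Z_tc_t\,dt$ form a herald in continuous time.

\medskip\noindent\emph{Step 4: success and error.}
The vectors $P(t)\chi$ form a compact set, so $E_tP(t)\chi\to P(t)\chi$ uniformly. Also $\|\Pi^\perp P(t)\chi\|\le\|\Pi^\perp\chi\|=O(\sqrt\tau)$ by \eqref{mom}. By \eqref{click} and \eqref{veto}, the probability density of an announcement is
\[
\langle c_t\psi,Z_tc_t\psi\rangle=(1+o(1))\,w(t),\qquad w(t)=\frac{4\eta\tau^2|\xi(t)|^2p(t)}{(1+2\varepsilon)^2}.
\]
Next, \eqref{click} and \eqref{balance} give
\[
Q(t)c_t\psi=\frac{2\sqrt\eta\,\tau\xi(t)}{1+2\varepsilon}\,Q(t)\int_{t-K\tau}^tg\Big(\frac{t-v}\tau\Big)b_{\rm out}^\dag(v)\sigma(v)\chi\,dv+O(\tau^{7/4}).
\]
By Lemma \ref{maxlem}, the squared norm of this vector is at most $(1+o(1))\tau\|g\|_2^2w(t)$. After multiplication by $\Pi$, we may replace $b_{\rm out}^\dag$ by $\sqrt\lambda\,b_2^\dag$, and the bound gains a factor $\lambda$. By \eqref{veto}, the density of a wrong announcement is therefore
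\[
\langle c_t\psi,Z_tQ(t)c_t\psi\rangle\le(1+o(1))(\lambda+\varepsilon)\tau\|g\|_2^2\,w(t)=\frac{1+o(1)}{1+\varepsilon}\,\delta\,w(t).
\]

For small $\delta$, the conditional error is below $\delta$ at every announcement time. The strict inequality survives rounding to a sufficiently fine grid, because $Q(t)$ is strongly continuous. Hence $S^*(\delta)\ge(1+o(1))\int_Aw$. Letting $\varepsilon\to0$ gives $\liminf S^*(\delta)/\delta^2\ge4\eta\I\,(3\pi/(4\lambda))^2$. Together with Theorem \ref{thup}, which also covers the case $\I=0$, this proves our main result.

\begin{theorem}\label{thmain}
Under Assumption \ref{ass}, with $\I$ given by \eqref{defI},
\[
S^*(\delta)=\frac{9\pi^2}4\,\frac{\eta}{(1-\eta)^2}\,\I\,\delta^2+o(\delta^2)\qquad(\delta\to0).
\]
The constant $\I$ is positive for coherent pulses and for $n\ge2$, and zero for $n=1$.
\end{theorem}

Stopping a trajectory when its excitation first reaches $1-\delta$ gives, after rounding, a $(\delta+\delta^2)$-herald. Conversely, the receiver above exceeds the level $1-\delta$ at every announcement. So the same law holds for the quantity simulated in \cite{DZA}.

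\begin{corollary}
Under Assumption \ref{ass}, consider the probability that the conditional excitation reaches $1-\delta$ during $[0,T]$. Its supremum over all causal measurements of channel 1 has the asymptotic form given in Theorem \ref{thmain}.
\end{corollary}

\begin{Remark}
If the final test is omitted, so that $Z_t=E_t$, Step 4 holds with $\lambda$ replaced by $1$. Passive linear optics with storage and one photon counter thus achieve $(\frac{9\pi^2}4\eta\I+o(1))\delta^2$. The simple choice $k(x)=e^{-x}$, approximated as in the Appendix, corresponds to the single-cavity notch filter $(i\omega+\frac12)/(i\omega+\frac1\tau)$. It has $\|g\|_2^2=\frac12$, which costs a factor $(8/(3\pi))^2\approx0.72$.
\end{Remark}

\begin{Remark}
For one photon, $S^*(\delta)=0$ for all small $\delta$. Indeed, by \eqref{linear}, channel 1 up to time $t$ is in a mixture of a one-photon state and the vacuum, and the vacuum has weight $1-\eta\int_0^t|\zeta|^2$. An excited atom implies the vacuum. So every positive operator $M$ on this part of the channel satisfies
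\[
\langle MP(t)\rangle\le\frac{P_e^{(1)}(t)}{1-\eta\int_0^t|\zeta|^2}\,\langle M\rangle .
\]
The ratio is the excitation conditioned on no count; compare the lossless solution in \cite{DSC}. It stays below one on $[0,T]$, since $P_e^{(1)}(t)+\int_0^t|\zeta|^2=\int_0^t|\xi|^2<1$. For the Gaussian pulse of \cite{DZA} and $\eta=\frac12$, its maximum is numerically about $0.86$. This explains why no trajectory passed $0.9$ in that case.
\end{Remark}

\subsection{Homodyne detection and photon counting without memory}\label{markov}

In this subsection the input is coherent, with $\alpha\xi(t)=\Omega>0$ constant on $[0,T]$. A \emph{memoryless receiver} divides channel 1 among finitely many homodyne detectors and photon counters, and may add a local oscillator before each counter. It stores no light, but its settings may depend on the whole past record. Its filter is the standard jump-diffusion equation \cite{WM}
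\begin{equation}\label{sme}
\begin{aligned}
d\rho={}&\mathcal L^\star\rho\,dt+\sum_i\big(X_i-\mathrm{Tr}[X_i]\rho\big)dW_i+\sum_l\Big(\frac{J_l\rho J_l^\dag}{\mathrm{Tr}[J_l\rho J_l^\dag]}-\rho\Big)dN_l,\\
\mathcal L^\star\rho={}&\sigma_-\rho\sigma_+-\tfrac12\{\sigma_+\sigma_-,\rho\}+\Omega[\sigma_--\sigma_+,\rho].
\end{aligned}
\end{equation}
Here $X_i=c_i\sigma_-\rho+c_i^*\rho\sigma_+$ and $J_l=\beta_l+c_l\sigma_-$. The $W_i$ are independent Wiener processes, and the $N_l$ are compensated counting processes with intensities $\mathrm{Tr}[J_l\rho J_l^\dag]$. The complex coefficients are bounded and predictable, and $\sum|c|^2\le\eta$, the sum being over all detectors. This class contains the four detector arrangements of \cite{DZA}, applied to channel 1.

Let $S_{\rm ml}(\delta)$ be the optimal success probability of $\delta$-heralds given by stopping times of such receivers. Let $S_{\rm hom}(\delta)$ be the optimum when there are no photon counters.

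\medskip\noindent\emph{Step 1: coordinates.}
Put
\[
y=\rho_{ee},\qquad x=\operatorname{Re}\rho_{ge},\qquad u=\rho_{ge}/y,\qquad D=\det\rho/y^2 .
\]
Then $\rho_{gg}/y=|u|^2+D$. Up to an affine change, $D$ is the variable of Sarlette and Rouchon \cite{SR}, which evolves deterministically for an undriven atom under heterodyne detection.

Let $V=y\,\phi(u,D)$, regarded as a function of $\rho$ that is homogeneous of degree one. By homogeneity, a counter contributes $V(J\rho J^\dag)-dV_\rho[J\rho J^\dag]$ to the generator $\mathcal A$ of \eqref{sme}. With $z=c/\beta$, the matrix $J\rho J^\dag$ has coordinates $(|\beta|^2y,u+z,D)$. As a tangent vector at $\rho$, it has $(dy,du,dD)=(|\beta|^2y,|\beta|^2z,|c|^2)$. For a homodyne detector, $\rho+\epsilon X$ has coordinates $(y,u+\epsilon c,D-\epsilon^2|c|^2)$. Adding the drift $\mathcal L^\star$, we find
\begin{equation}\label{gen}
\begin{aligned}
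\mathcal AV/y={}&-(1+2\Omega\operatorname{Re}u)\phi+\nabla_u\phi\cdot\big(\tfrac12u+\Omega(1-D+u^2)\big)\\
&+(1+D+4\Omega D\operatorname{Re}u)\,\partial_D\phi+\sum|c|^2\big(\Delta_z\phi-\partial_D\phi\big).
\end{aligned}
\end{equation}
The dot is the Euclidean product in $\mathbb C=\mathbb R^2$, and
\[
\Delta_z\phi=|z|^{-2}\big[\phi(u+z,D)-\phi(u,D)-\nabla_u\phi\cdot z\big].
\]
A homodyne detector corresponds to the limit $z\to0$ along $c$. For the functions used below, $\beta=0$ corresponds to the limit $z\to\infty$.

\medskip\noindent\emph{Step 2: the atom spends little time near the ground state.}
Take $V_0=x/\sqrt{y+\delta^2}$, which is smooth and bounded by one on density matrices. It corresponds to
\[
\phi=f(1+D+|u|^2)\operatorname{Re}u,\qquad f(s)=\sqrt{s/(1+\delta^2s)} .
\]
Since $|f'|\le s^{-1/2}$ and $|f''|\le s^{-3/2}$, the last sum in \eqref{gen} is bounded. Under $\mathcal L^\star$ we have $\dot x=-x/2-\Omega(1-2y)$ and $\dot y=-y-2\Omega x$. Using $x^2\le y$, we get
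\[
\mathcal AV_0\le C-\Omega\,\frac{y+\delta^2-x^2}{(y+\delta^2)^{3/2}}\le C-\frac{\Omega\delta^2}{(y+\delta^2)^{3/2}} .
\]
It\^o's formula now yields
\begin{equation}\label{occ}
\mathbb E\int_0^T\frac{\delta^2\,dt}{(y+\delta^2)^{3/2}}\le C .
\end{equation}

\medskip\noindent\emph{Step 3: upper bounds.}
Take
\[
V_1=y\,e^{-r}\frac{\delta}{\delta+|u|^2},\qquad r=\frac{6D}{\lambda\delta}.
\]
With $U=\delta+|u|^2$ and $U'=\delta+|u+z|^2$, we have
\[
\frac1{U'}-\frac1U+\frac{2u\cdot z}{U^2}=\frac{(U'-U)^2}{U^2U'}-\frac{|z|^2}{U^2},\qquad (U'-U)^2\le2|z|^2(U+U')\le\frac{4|z|^2UU'}\delta .
\]
Thus $\Delta_z\phi\le4\phi/\delta$. Since $1-\sum|c|^2\ge\lambda$, formula \eqref{gen} gives, for small $\delta$,
\[
\frac{\mathcal AV_1}{V_1}\le-\frac2\delta+\frac{\Omega(1+D)}{\sqrt\delta}-r+4\Omega(1+r)|u|\le-\frac1\delta+4\Omega(1+r)|u| .
\]
The right side is positive only if $|u|^{-1}<4\Omega\delta(1+r)$. In that region $y\le|u|^{-2}\le C\delta^2(1+r)^2$, and so
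\begin{equation}\label{V1}
\mathcal AV_1\le4\Omega\delta(1+r)e^{-r}|u|^{-3}\le C\delta^4(1+r)^4e^{-r}\le\frac{C\delta^7}{(y+\delta^2)^{3/2}} .
\end{equation}

The function $V_1$ is smooth except at the ground state, where it is continuous and zero. This causes no difficulty. Between clicks, $\det\rho$ solves a linear stochastic equation with source term $(1-\sum|c|^2)y^2$, and the drive prevents $y$ from vanishing on an interval. Clicks with $\beta\ne0$ preserve the rank. The trajectory is therefore in the ground state only at time zero and at the finitely many clicks with $\beta=0$. We apply It\^o's formula from just after each of these times and pass to the limit.

By \eqref{occ} and \eqref{V1}, $\mathbb EV_1\le C\delta^5$ at every stopping time bounded by $T$. For a $\delta$-herald, Markov's inequality shows that $\rho_{gg}\le2\delta$ at no less than half of the announcements. There $y\ge\frac12$ and $|u|^2+D\le4\delta$, so $V_1$ is at least a positive constant. Hence $S_{\rm ml}(\delta)\le C\delta^5$.

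If there are no counters, fix $m\ge1$ and take $V_m=ye^{-r}(\delta/U)^m$ with $r=\gamma_mD/\delta$. Only second derivatives now occur in $\Delta_z\phi$, and they are at most $C_m\phi/\delta$. For a large enough constant $\gamma_m$, we again have $\mathcal AV_m/V_m\le-1/\delta+C(1+r)|u|$. Where this is positive,
\[
\mathcal AV_m\le C\delta^m(1+r)e^{-r}|u|^{-2m-1}\le C\delta^{3m+1}.
\]
Thus $S_{\rm hom}(\delta)=O(\delta^{3m+1})$.

\medskip\noindent\emph{Step 4: a matching receiver.}
Leave the output unmeasured until time $\delta/2$. For small $t$, the master equation gives $y\sim\Omega^2t^2$ and $\rho_{ge}=x\sim-\Omega t$. It also gives $\frac d{dt}\det\rho=y^2-\det\rho$, so $D\sim t/5$.

On $[\delta/2,\delta]$, use one counter with $c=\sqrt\eta$ and $\beta=-\sqrt\eta/u$. This is the mixed-state form of the local oscillator in \cite{BlM}. In the basis $(|g\rangle,|e\rangle)$,
\[
J\rho J^\dag=\eta\,y\,u^{-2}\operatorname{diag}(D,1).
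\]
As long as $y\asymp\delta^2$, $-x\asymp\delta$ and $D\le1$, the no-click equation differs from the master equation by $O(\delta^4)$, and $\dot D=\lambda+D(1+4\Omega u)\le1$. These conditions therefore persist on the whole interval, with $D<\delta$. The click rate is of order $\delta^4$, and a click leaves $\rho_{gg}=D/(1+D)<\delta$. Announcing at the first click succeeds with probability of order $\delta^5$. This completes the proof of the following theorem.

\begin{theorem}\label{thml}
Let Assumption \ref{ass} hold, with a coherent input of constant amplitude $\Omega>0$ on $[0,T]$. There are constants $0<C_1<C_2$ such that, for all small $\delta$,
\[
C_1\delta^5\le S_{\rm ml}(\delta)\le C_2\delta^5 .
\]
Moreover, $S_{\rm hom}(\delta)=O(\delta^m)$ for every $m$. In particular, $S^*(\delta)/S_{\rm ml}(\delta)$ is of exact order $\delta^{-3}$.
\end{theorem}

\section{Conclusions}\label{con}

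For a fixed pulse, deadline and loss, we have found the leading term of the best probability of heralding an almost fully excited atom from one output channel. The ceiling observed in \cite{DZA} comes from the combination of loss with a single-photon input. It disappears for two or more photons and for coherent light, and the loss then enters the leading term only through the factor $\eta/(1-\eta)^2$. For a constant coherent drive, storing light in a filter before detection improves the optimal order from $\delta^5$ to $\delta^2$.

The results are asymptotic, and they do not give the optimum at a prescribed threshold such as $0.9$ for multi-photon pulses. Theorem \ref{thml} is proved only for a constant coherent drive. The optimal exponent of memoryless receivers for Fock inputs with $n\ge2$ remains open.

\section{Appendix}

\noindent\emph{Proof of Lemma \ref{filter}.} We use the classical construction of an outer, or minimum-phase, function with prescribed modulus \cite{Koo}. For $\operatorname{Re}z>0$, let
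\[
\Phi(z)=\exp\Big(-\frac{2z}\pi\int_1^\infty\frac{\log\omega}{z^2+\omega^2}\,d\omega\Big).
\]
Then $\log|\Phi|$ is the Poisson integral of $\log\min(1,1/|\omega|)$. It follows that
\[
|\Phi(i\omega)|=\min(1,1/|\omega|),\qquad|1+z|^{-1}\le|\Phi(z)|\le\min\big(1,\sqrt2\,|1+z|^{-1}\big).
\]
The function $\Phi$ extends analytically to $|z|<1$, with $\Phi(0)=1$ and $\Phi'(0)=-2/\pi$.

By the Paley--Wiener theorem, $\Phi$ and $(1-\Phi)/z$ are the Laplace transforms of real functions $k_*,g_*\in L^2(0,\infty)$, and $g_*(x)=1-\int_0^xk_*$. Plancherel's theorem gives
\[
\|g_*\|_2^2=\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}(1-\Phi(i\omega))}{\omega^2}\,d\omega-\frac1{2\pi}\int_{\mathbb R}\frac{1-|\Phi(i\omega)|^2}{\omega^2}\,d\omega=\frac2\pi-\frac2{3\pi}=\frac4{3\pi}.
\]
Here the first term equals $\lim_{z\downarrow0}(1-\Phi(z))/z$, by Poisson's formula and monotone convergence.

Next define
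\[
\mu_*(\omega)=\frac{(\omega^2-1)_+}{4\omega^4}\,i\omega\,\Phi(i\omega),\qquad R_*(x)=\int_{\mathbb R} e^{i\omega x}\mu_*(\omega)\,d\omega .
\]
Then $\|\mu_*\|_1=\frac13$, the function $R_*$ is real, and $R_*,R_*'\in L^2(\mathbb R)$. Since $(\omega^2-1)_+=|\Phi(i\omega)|^{-2}-1$, the distribution $R_*''$ has Fourier transform
\[
-2\pi\omega^2\mu_*(\omega)=\frac\pi2\left[\frac{1-\Phi(i\omega)}{i\omega}+\Big(\frac{1-1/\Phi(i\omega)}{i\omega}\Big)^{*}\,\right].
\]
The function $(1-1/\Phi(z))/z$ is bounded and analytic in the right half-plane. The second term is therefore the transform of a distribution supported in $(-\infty,0]$. Hence $R_*''=\frac\pi2g_*$ on $(0,\infty)$, and $\int_0^\infty|R_*''|^2=\pi/3$. Taking Laplace transforms,
\[
z\int_0^\infty e^{-zx}R_*'(x)\,dx-R_*'(0+)=\frac\pi2\,\frac{1-\Phi(z)}z .
\]
As $z\downarrow0$, the first term vanishes because $R_*'\in L^2$. Thus $R_*'(0+)=-1$.

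It remains to cut off. Choose an even positive-definite function $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$, and put $\theta_K(x)=\theta(x/K)$. Multiplication by $\theta_K$ convolves Fourier transforms with a probability density whose first absolute moment is $O(1/K)$.

The function $R=R_*\theta_K$ therefore has a Fourier density with $\|\mu\|_1\le\frac13$. It satisfies $R'(0+)=-1$, and $R''\to R_*''$ in $L^2(0,\infty)$ as $K\to\infty$. This proves (ii).

For $k_K=k_*\theta_K$, the bounds $|\Phi(i\omega)|\le1$ and $|\omega\Phi(i\omega)|\le1$ give $\sup|\omega\hat k_K(\omega)|\le1+O(1/K)$. Also $\int k_K\to\Phi(0)=1$. Integration by parts gives
\[
\int_x^\infty k_K=g_*(x)\theta_K(x)+\int_x^\infty g_*\theta_K' .
\]
By Hardy's inequality, the last term has $L^2(0,\infty)$ norm at most $2\|x\,g_*\theta_K'\|_2$. This tends to zero by dominated convergence, so the left side tends to $g_*$ in $L^2$. Finally, convolve $k_K$ with a smooth probability density supported in a short interval to the right of zero. This does not increase $|\hat k_K|$, and it changes the tail integral arbitrarily little in $L^2(0,\infty)$. Dividing the result by its integral proves (i). \hfill$\square$

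\end{document}
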